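# A Short Proof of the Convex Hull Theorem for the Variable Aggregation-based Perspective Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable aggregation removes the symmetry caused by identical components in mixed-integer convex optimization. Wu, Li, Lu, Deng and Fang (2026) combined it with the perspective reformulation and proved that the resulting continuous relaxation is the convex hull of the aggregated feasible set. We give a short, self-contained proof of their theorem. All the sets involved are values of one lifting map, which commutes with Minkowski sums and scalings, and therefore with convex hulls. The theorem then follows from a single chain of equalities, for all aggregation sizes at once. The proof uses no duality, conic reformulation, interior-point assumption or compactness of the continuous constraint sets.

## 1. Introduction

Many optimization models contain several copies of one component, such as identical generators in a unit commitment problem. A branch-and-bound algorithm may then visit many solutions that differ only by a permutation of the copies. Variable aggregation avoids this by keeping only the sum of their variables (Knueven, Ostrowski and Watson, 2018).

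A useful formulation also needs a strong continuous relaxation. For convex constraints switched by binary variables, the standard tool is the perspective reformulation (Ceria and Soares, 1999; Günlük and Linderoth, 2010). Wu et al. (2026) combined the two techniques. Their main result, Theorem 3 of their paper, states that the relaxation of the aggregated formulation for $r$ copies is the convex hull of the sum of the $r$ feasible sets.

For a single copy, results of this type were already known. Knueven, Ostrowski and Wang (2018) treated polyhedra with indicator variables. Bacci et al. (2024) treated convex costs under constraint qualifications, and Wei et al. (2022, Theorem 3) handled arbitrary constraints on the indicators by a support function argument. The closest and simplest earlier proof that we know is the constructive one of Shafiee and Kılınç-Karzan (2024, Proposition 1) for conic mixed-binary sets. We compare it with ours in Section 4.3.

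Our approach is to compute with whole sets, using the classical identity $\alpha\mathcal F+\beta\mathcal F=(\alpha+\beta)\mathcal F$ for convex $\mathcal F$ and $\alpha,\beta\ge0$ (Rockafellar, 1970, Theorem 3.2). Viewing the slices of a convex hull as weighted Minkowski sums is the idea of the Cayley trick (Huber et al., 2000), which Vielma (2019) applied to unions of convex sets. The affinely generated polyhedral relations of Kaibel and Pashkovich (2011) are a related device for carrying convex hulls through a set-valued map. The contribution here is the proof, which has two features:

- It derives the full theorem of Wu et al. (2026), under weaker hypotheses, from the identity above and the integrality of a totally unimodular system. Both facts are proved below.
- It treats aggregation and convexification by the same addition rule, so no separate single-copy theorem is needed. That rule also gives short proofs of their results on exactness and lower bounds.

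Section 2 states the model, and Section 3 introduces the lifting map. Section 4 proves the convex hull theorem, and Section 5 concludes. The appendices contain the proofs of the two secondary results, neither of which is used for the main theorem.

We follow the notation of Wu et al. (2026). Vectors and matrices are bold, superscripts select entries, and $\{\mathbf x_s\}_{s\in\mathcal K}$ is the concatenation of the blocks $\mathbf x_s$. The sets $\mathbb R_+$ and $\mathbb Z_+$ contain zero. Sums of sets are Minkowski sums.

## 2. Problem formulation

We need three definitions. In the first two, $\mathcal F$ is any subset of a Euclidean space, possibly empty.

**Definition 1.** For a positive integer $r$, let $r\otimes\mathcal F:=\mathcal F+\cdots+\mathcal F$ with $r$ summands. Let $0\otimes\mathcal F:=\{\mathbf 0\}$.

**Definition 2.** For a real $r>0$, let $r\odot\mathcal F:=\{r\mathbf x\mid\mathbf x\in\mathcal F\}$. Let $0\odot\mathcal F:=\{\mathbf 0\}$.

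**Definition 3.** The perspective of a convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is

$$
F(\mathbf x,t):=\begin{cases}t f(\mathbf x/t),&t>0,\\ 0,&t=0\text{ and }\mathbf x=\mathbf 0,\\ +\infty,&\text{otherwise.}\end{cases}
$$

Let $\mathcal K:=\{1,\dots,k\}$. Let $\mathbf A$ be a totally unimodular matrix and $\mathbf b$ an integer vector such that

$$
\mathcal P:=\{\mathbf y\in\mathbb R^k\mid\mathbf A\mathbf y\le\mathbf b\}
$$

is a nonempty subset of $[0,1]^k$. Put $\mathcal B:=\mathcal P\cap\{0,1\}^k$. The feasible set of one component is

$$
\Omega:=\{(\mathbf x,\mathbf y)\mid \mathbf x=\{\mathbf x_s\}_{s\in\mathcal K},\ \mathbf y\in\mathcal B,\ h_l(\mathbf x_s,y^s)\le d_l\ \ (l\in\mathcal H_s,\ s\in\mathcal K)\},\tag{1}
$$

where each $\mathcal H_s$ is a nonempty finite index set, each $d_l$ is real, and each $h_l$ is convex with values in $\mathbb R\cup\{+\infty\}$. The sums of the variables of $r$ copies range over $r\otimes\Omega$.

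Let $\hat H_l$ and $\bar H_l$ be the perspectives of $h_l(\cdot,1)$ and $h_l(\cdot,0)$. For $r\in\mathbb Z_+$, the continuous relaxation of the aggregated formulation is

$$
\tilde\Omega^{\rm agg}:=\left\{(\mathbf X,\mathbf Y)\ \middle|\ 
\begin{aligned}
&\mathbf A\mathbf Y\le r\mathbf b,\quad \mathbf X=\{\mathbf W_s+\mathbf Z_s\}_{s\in\mathcal K}\text{ for some }\mathbf W_s,\mathbf Z_s\text{ with}\\
&\hat H_l(\mathbf W_s,Y^s)\le Y^sd_l\quad(l\in\mathcal H_s,\ s\in\mathcal K),\\
&\bar H_l(\mathbf Z_s,r-Y^s)\le(r-Y^s)d_l\quad(l\in\mathcal H_s,\ s\in\mathcal K)
\end{aligned}\right\}.\tag{2}
$$

The aggregated formulation $\Omega^{\rm agg}$ itself adds the requirement $\mathbf Y\in\{0,\dots,r\}^k$. The perspective relaxation $\tilde\Omega^{\rm per}$ of one component is the set (2) with $r=1$.

## 3. Perspective reformulation and variable aggregation as one lifting

We begin with the identity for a general convex set.

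**Lemma 1.** *If $\mathcal F$ is convex, possibly empty, and $\alpha,\beta\in\mathbb R_+$, then $\alpha\odot\mathcal F+\beta\odot\mathcal F=(\alpha+\beta)\odot\mathcal F$.*

*Proof.* This is immediate if $\alpha$ or $\beta$ is zero. Otherwise, the points $(\alpha\mathbf u+\beta\mathbf v)/(\alpha+\beta)$ with $\mathbf u,\mathbf v\in\mathcal F$ lie in $\mathcal F$ by convexity, and those with $\mathbf u=\mathbf v$ exhaust $\mathcal F$. ∎

In (1), block $s$ is confined to one of the two convex sets

$$
\Lambda_s:=\{\mathbf u\mid h_l(\mathbf u,1)\le d_l,\ l\in\mathcal H_s\},\qquad
\Gamma_s:=\{\mathbf u\mid h_l(\mathbf u,0)\le d_l,\ l\in\mathcal H_s\}.
$$

For $p\in\mathbb R_+$ and any $\mathcal Q\subseteq[0,p]^k$, define the *lifting*

$$
S_p(\mathcal Q):=\{(\mathbf X,\mathbf Y)\mid\mathbf Y\in\mathcal Q,\ \ \mathbf X_s\in Y^s\odot\Lambda_s+(p-Y^s)\odot\Gamma_s\ \ (s\in\mathcal K)\}.
$$

To express the sets of Section 2 as liftings, we read off the constraints in (2). The linear constraints give

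$$
\{\mathbf Y\mid\mathbf A\mathbf Y\le r\mathbf b\}=r\odot\mathcal P.\tag{3}
$$

For $r>0$, this follows on dividing by $r$. For $r=0$, a nonzero solution would be the direction of a ray in the nonempty bounded set $\mathcal P$, which is impossible.

Likewise, for $t\ge0$ the inequalities $\hat H_l(\mathbf W,t)\le td_l$, $l\in\mathcal H_s$, say exactly that $\mathbf W\in t\odot\Lambda_s$. For $t>0$ we divide by $t$, and for $t=0$ both conditions mean $\mathbf W=\mathbf 0$. The same holds for $\bar H_l$ and $\Gamma_s$. Thus (1) and (2) become

$$
\Omega=S_1(\mathcal B),\qquad\tilde\Omega^{\rm per}=S_1(\mathcal P),\qquad\tilde\Omega^{\rm agg}=S_r(r\odot\mathcal P).\tag{4}
$$

The next lemma is the key step.

**Lemma 2.** *Let $p,q\in\mathbb R_+$, $\lambda>0$, $\mathcal Q\subseteq[0,p]^k$ and $\mathcal R\subseteq[0,q]^k$. Then*

$$
\begin{aligned}
&\text{(i)}&S_p(\mathcal Q)+S_q(\mathcal R)&=S_{p+q}(\mathcal Q+\mathcal R),\\
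&\text{(ii)}&\lambda\odot S_p(\mathcal Q)&=S_{\lambda p}(\lambda\odot\mathcal Q),\\
&\text{(iii)}&\operatorname{conv}(S_p(\mathcal Q))&=S_p(\operatorname{conv}(\mathcal Q)).
\end{aligned}
$$

*Proof.* (i) Lifting and Minkowski addition distribute over unions, so we may take $\mathcal Q=\{\mathbf U\}$ and $\mathcal R=\{\mathbf V\}$. The lifting of a point is a Cartesian product, and products are added block by block. In block $s$, Lemma 1 gives

$$
\begin{aligned}
U^s\odot\Lambda_s+V^s\odot\Lambda_s&=(U^s+V^s)\odot\Lambda_s,\\
(p-U^s)\odot\Gamma_s+(q-V^s)\odot\Gamma_s&=(p+q-U^s-V^s)\odot\Gamma_s.
\end{aligned}
$$

Adding these two equations proves (i).

(ii) Multiply the conditions defining $S_p(\mathcal Q)$ by $\lambda$.

(iii) The convex hull of any set $\mathcal F$ is the union of the sets $\sum_j\lambda_j\odot\mathcal F$ over all finite lists of positive weights with sum one. For each such list, (i) and (ii) give

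$$
\sum_j\lambda_j\odot S_p(\mathcal Q)=S_p\Big(\sum_j\lambda_j\odot\mathcal Q\Big).
$$

Take the union over all lists. ∎

Part (i) also yields the exactness of the aggregated formulation, which is Theorem 2 of Wu et al. (2026).

**Theorem 1.** *For every $r\in\mathbb Z_+$, $r\otimes\Omega=\Omega^{\rm agg}$.*

The proof is in Appendix A.

## 4. Tightness of the reformulation

### 4.1. Convex hull of the aggregated formulation

By Lemma 2, it remains only to consider the binary variables. The case $r=1$ of the next lemma is due to Hoffman and Kruskal (1956).

**Lemma 3.** *For every $r\in\mathbb Z_+$, $\operatorname{conv}(r\otimes\mathcal B)=r\odot\mathcal P$.*

*Proof.* Each vertex of the polytope $\mathcal P$ solves a nonsingular $k\times k$ subsystem of $\mathbf A\mathbf y=\mathbf b$. The determinant is $\pm1$, so the vertex is integral by Cramer's rule. Hence $\mathcal P=\operatorname{conv}(\mathcal B)$. Moreover,

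$$
r\odot\mathcal B\subseteq r\otimes\mathcal B\subseteq r\odot\mathcal P.
$$

The first inclusion uses equal summands, and the second follows from (3) by adding the inequalities $\mathbf A\mathbf y_i\le\mathbf b$. Both outer sets have convex hull $r\odot\mathcal P$. ∎

We can now prove the main result, Theorem 3 of Wu et al. (2026).

**Theorem 2.** *For every $r\in\mathbb Z_+$,*

$$
\tilde\Omega^{\rm agg}=\operatorname{conv}(r\otimes\Omega)=r\odot\tilde\Omega^{\rm per}.
$$

*Proof.* For $r=0$, all three sets are $\{\mathbf 0\}$ by (4) and Definitions 1 and 2. For $r\ge1$, apply in turn Lemma 2(i), Lemma 2(iii), Lemma 3 and Lemma 2(ii):

$$
\operatorname{conv}\big(r\otimes S_1(\mathcal B)\big)
=\operatorname{conv}\big(S_r(r\otimes\mathcal B)\big)
=S_r\big(\operatorname{conv}(r\otimes\mathcal B)\big)
=S_r(r\odot\mathcal P)
=r\odot S_1(\mathcal P).
$$

By (4), the first, fourth and fifth sets are $\operatorname{conv}(r\otimes\Omega)$, $\tilde\Omega^{\rm agg}$ and $r\odot\tilde\Omega^{\rm per}$. ∎

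**Remark 1.** Wu et al. (2026) also assume that the $h_l$ are closed, that $\Omega$ is bounded, and that $\tilde\Omega^{\rm per}$ has a relative interior-point solution (their Assumption 1). None of these is used above.

Our two nonemptiness conventions lose nothing in their setting. First, Assumption 1 implies $\mathcal P\ne\emptyset$. Second, a block with $\mathcal H_s=\emptyset$ can be given the constraint $0\le0$, which changes none of the sets in Theorem 2 when $r\ge1$. The case $r=1$ then gives $\Omega\neq\emptyset$ under Assumption 1. Boundedness therefore forces such a block to have dimension zero, so the change is harmless for $r=0$ as well.

### 4.2. Tightness results for the three formulations

Consider finitely many classes $t\in\mathcal T$, each consisting of $N_t\ge1$ copies of a set $\Omega_t$ of the form (1), and the problem

$$
\text{(P0)}\quad\left\{
\begin{aligned}
\min\ &\sum_{t\in\mathcal T}\sum_{i=1}^{N_t}\mathbf c_t^\top\mathbf x_{ti}\\
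\text{s.t. }&\sum_{t\in\mathcal T}\sum_{i=1}^{N_t}\mathbf a_{tl}^\top\mathbf x_{ti}\le b_l,\quad l\in\mathcal L,\\
&(\mathbf x_{ti},\mathbf y_{ti})\in\Omega_t,\quad i=1,\dots,N_t,\ t\in\mathcal T.
\end{aligned}\right.
$$

Three lower bounds arise as the infima of its relaxations:

- $\mathrm{LB}_{\text{(P0)}}$ is obtained by replacing $\mathcal B$ with $\mathcal P$ in the description (1) of each $\Omega_t$.
- $\mathrm{LB}_{\text{(P-per)}}$ is obtained by replacing each $\Omega_t$ with $\tilde\Omega_t^{\rm per}$.
- $\mathrm{LB}_{\text{(P-agg)}}$ is obtained by keeping only the sums $(\mathbf X_t,\mathbf Y_t)=\sum_i(\mathbf x_{ti},\mathbf y_{ti})$ as variables and letting them range over $\tilde\Omega_t^{\rm agg}$ with $r=N_t$.

The following is Theorem 4 of Wu et al. (2026).

**Theorem 3.** $\mathrm{LB}_{\text{(P-agg)}}=\mathrm{LB}_{\text{(P-per)}}\ge\mathrm{LB}_{\text{(P0)}}$.

The proof is in Appendix B.

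### 4.3. Comparison with earlier proofs

Wu et al. (2026) prepare their theorem with representation results (their Lemma 1 and Theorems 1 and 2), a single-copy hull result under Assumption 1 (their Lemma 2), and a result on convex hulls of Minkowski sums (their Lemma 3). This description is based on their main text; we have not consulted the supplement containing their proofs. In our argument, the single-copy result needs no proof of its own, since it is the case $r=1$ of the final chain of equalities.

Another route goes through Proposition 1 of Shafiee and Kılınç-Karzan (2024). It concerns constraints $\mathbf A_i\boldsymbol\alpha_i+\mathbf B_i\delta^i\in\mathbb K_i$ on disjoint blocks $\boldsymbol\alpha_i$, where $\boldsymbol\delta\in\Delta\subseteq\{0,1\}^n$ and each $\mathbb K_i$ is a convex cone containing the origin. It states that the convex hull is obtained by replacing $\Delta$ with $\operatorname{conv}(\Delta)$. This route also avoids Assumption 1. Besides the integrality of $\mathcal P$, a complete proof along it has four steps:

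1. Pass to the variables $(\mathbf w,\mathbf z,\mathbf y,\mathbf 1-\mathbf y)$ and show that the perspective constraints define convex cones.
2. Prove the proposition. One inclusion follows from convexity. For the other, decompose the fractional indicator vector, define continuous vectors by a three-case formula, verify feasibility in each case, and verify that the vectors average to the given point.
3. Map back to the variables $(\mathbf x,\mathbf y)$.
4. Pass from one copy to $r$ copies.

Lemma 2 and (4) replace these steps. No decomposition of a given point has to be built and checked, because every step is an equality of sets. The two inclusions and the case analysis of step 2 shrink to Lemma 1, a statement about two points of one convex set. The passage to $r$ copies uses the same addition rule as the convexification.

## 5. Conclusion

The convex hull theorem of Wu et al. (2026) rests on the rule $S_p(\mathcal Q)+S_q(\mathcal R)=S_{p+q}(\mathcal Q+\mathcal R)$. Applied with unit weights, the rule describes aggregation. Applied with weights summing to one, it describes convexification. Both operations thus reduce to the binary variables. Total unimodularity enters Theorem 2 only through $\mathcal P=\operatorname{conv}(\mathcal B)$, so the same proof applies to any nonempty polytope $\mathcal P$ with binary vertices.

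## Appendix A. Proof of Theorem 1

For $r=0$, both sets are $\{\mathbf 0\}$. For $r\ge1$, Lemma 2(i) and (4) give

$$
r\otimes\Omega=S_r(r\otimes\mathcal B),\qquad\Omega^{\rm agg}=S_r\big((r\odot\mathcal P)\cap\mathbb Z^k\big).
$$

It suffices to show that $r\otimes\mathcal B=(r\odot\mathcal P)\cap\mathbb Z^k$. This is the integer decomposition property of Baum and Trotter (1978), whose standard proof we recall.

The inclusion $\subseteq$ follows from (3). For the converse we use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$, and let $\mathbf Y$ be integral with $\mathbf A\mathbf Y\le r\mathbf b$. The polytope

$$
\{\mathbf y\mid\mathbf A\mathbf Y-(r-1)\mathbf b\le\mathbf A\mathbf y\le\mathbf b\}\subseteq\mathcal P
$$

contains $\mathbf Y/r$, so it has a vertex $\mathbf y$. As in Lemma 3, Cramer's rule shows that $\mathbf y$ is integral, so $\mathbf y\in\mathcal B$. The vector $\mathbf Y-\mathbf y$ is integral and satisfies $\mathbf A(\mathbf Y-\mathbf y)\le(r-1)\mathbf b$. By (3) and induction, it lies in $(r-1)\otimes\mathcal B$. ∎

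## Appendix B. Proof of Theorem 3

Fix a class and omit its index. As in Lemma 3, $N\odot\mathcal P\subseteq N\otimes\mathcal P\subseteq N\odot\mathcal P$. Hence Lemma 2(i) and (4) give

$$
N\otimes\tilde\Omega^{\rm per}=S_N(N\otimes\mathcal P)=S_N(N\odot\mathcal P)=\tilde\Omega^{\rm agg}.
$$

The objective and the coupling constraints of (P0) depend only on the sums within each class, so $\mathrm{LB}_{\text{(P-agg)}}=\mathrm{LB}_{\text{(P-per)}}$.

Replacing $\mathcal B$ with $\mathcal P$ in (1) gives a convex set containing $\Omega$. By Theorem 2 with $r=1$, this set contains $\operatorname{conv}(\Omega)=\tilde\Omega^{\rm per}$, which proves the inequality. ∎

## References

Bacci, T., Frangioni, A., Gentile, C., Tavlaridis-Gyparakis, K., 2024. New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research* 72. doi:10.1287/opre.2023.2435.

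Baum, S., Trotter, L.E., 1978. Integer rounding and polyhedral decomposition for totally unimodular systems. In: *Optimization and Operations Research*, Lecture Notes in Economics and Mathematical Systems 157. Springer, pp. 15–23.

Ceria, S., Soares, J., 1999. Convex programming for disjunctive convex optimization. *Mathematical Programming* 86, 595–614.

Günlük, O., Linderoth, J., 2010. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming* 124, 183–205.

Hoffman, A.J., Kruskal, J.B., 1956. Integral boundary points of convex polyhedra. In: *Linear Inequalities and Related Systems*. Princeton University Press, pp. 223–246.

Huber, B., Rambau, J., Santos, F., 2000. The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. *Journal of the European Mathematical Society* 2, 179–198.

Kaibel, V., Pashkovich, K., 2011. Constructing extended formulations from reflection relations. In: *Integer Programming and Combinatorial Optimization*. Springer. arXiv:1011.3597.

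Knueven, B., Ostrowski, J., Wang, J., 2018. The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing* 30, 739–749.

Knueven, B., Ostrowski, J., Watson, J.-P., 2018. Exploiting identical generators in unit commitment. *IEEE Transactions on Power Systems* 33, 4496–4507.

Rockafellar, R.T., 1970. *Convex Analysis*. Princeton University Press.

Shafiee, S., Kılınç-Karzan, F., 2024. Constrained optimization of rank-one functions with indicator variables. *Mathematical Programming*. Results numbered as in arXiv:2303.18158.

Vielma, J.P., 2019. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming* 177, 21–53. arXiv:1704.03954.

Wei, L., Gómez, A., Küçükyavuz, S., 2022. Ideal formulations for constrained convex optimization problems with indicator variables. *Mathematical Programming* 192, 57–88. Results numbered as in arXiv:2007.00107.

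Wu, J., Li, S., Lu, C., Deng, Z., Fang, S.-C., 2026. Variable aggregation-based perspective reformulation for mixed-integer convex optimization with symmetry. arXiv preprint, February 2026.
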